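# MARKOV DECISION PROCESSES BEYOND MOMENT OPTIMALITY: A UNIFORM BOUND ON SWITCHING IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

For discounted continuous time Markov decision processes with finitely many states and actions, Jaquette showed that a stationary policy is moment optimal, that is, optimal for exponential utility at all sufficiently small levels of risk aversion. We remove the restriction to small risk aversion. For every nonzero risk parameter, some piecewise constant and eventually stationary policy is optimal among all history dependent policies, and it switches at most $C(1+\kappa T)$ times in any period of length $T$. Here $\kappa$ is the spectral radius of the matrix of largest jump rates between distinct states, and $C$ depends only on the number of state–action pairs. The bound is thus independent of the risk parameter, the rewards and the discount rate. Examples show that linear growth in $\kappa T$ occurs and that $C$ must grow at least exponentially with the number of pairs.

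*Key words and phrases.* Markov decision processes, moment optimality, exponential utility, number of switches.

## 1. Introduction.

We consider finite state and action Markov decision processes in continuous time, with discount rate $\alpha>0$, under the utility $-\operatorname{sgn}(\lambda)e^{-\lambda R}$ of the total discounted return $R$. Jaquette (1975) proved that a stationary policy is moment optimal among piecewise constant policies. In terms of utility, his theorem says that when $0<\lambda\le\lambda_0$, for some threshold $\lambda_0$, an optimal policy need never switch. It says nothing about larger $\lambda$, where in general no stationary policy is optimal.

We extend the theorem to every $\lambda\neq0$. Theorem 1 gives a policy that is optimal among all history dependent policies and switches at most $C(1+\kappa T)$ times in any period of length $T$. The number $\kappa$ depends only on the jump rates, and $C$ only on the number of state–action pairs. For $\lambda>0$ the policy ends in a stationary moment optimal policy, so Jaquette's existence theorem is the case $\lambda\le\lambda_0$. For a fixed model the total number of switches is $O(\log|\lambda|)$ as $|\lambda|\to\infty$, and this order is attained. If the transition graph is acyclic, the total is at most $C$, whatever the rates, the rewards, $\alpha$ and $\lambda$ may be.

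The closest work on general $\lambda$ in continuous time is that of Ghosh and Saha (2014), Zhang (2017) and Guo and Liao (2019). They obtain optimality equations and measurable optimal Markov policies in more general models, without counting switches. In discrete time, Jaquette (1976) and Bäuerle, Pitera and Stettner (2026) show that an optimal policy is ultimately stationary, and Marthe et al. (2025) study how finite horizon optimal policies change with $\lambda$.

For expected return over a finite horizon, Miller (1968) and Rabe and Schewe (2011) show that finitely many switches suffice. Sussmann (1982) and Shen (2014) bound the number of switches of piecewise analytic and piecewise affine systems. To our knowledge none of these results gives a bound independent of the size of the coefficients. That is the difficulty here, since the optimality equation contains $\lambda$ times the rewards. Finiteness for a single $\lambda$ is to be expected from the older methods. The uniform bound is what is new.

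Section 2 fixes the notation. Section 3 constructs the optimal utility by known arguments. Section 4 contains four lemmas, from which the main theorem is derived in Section 5. Section 6 gives the lower bounds.

## 2. Preliminaries and notations.

The state space is $S=\{1,\dots,s\}$, and $A_i$ is the finite set of actions in state $i$. Let $m=\sum_i|A_i|$, and let $F=\times_iA_i$ be the set of action vectors. Action $a$ in state $i$ earns at rate $r(i,a)$ and causes jumps to $j\ne i$ at rate $q(j\mid i,a)\ge0$. As usual $\sum_jq(j\mid i,a)=0$.

A *policy* $\pi$ specifies probabilities $\pi_t(a\mid i)$ on $A_i$ that depend predictably on the history. The jump intensities and the reward rate of the state process $X_t$ are the corresponding averages of $q$ and $r$; see Kitaev and Rykov (1995) for the construction. A *Markov policy* will mean a measurable map from $[0,\infty)$ to $F$, and its *switches* are its discontinuities. The stationary policy that always uses $f$ is written $f^\infty$.

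Let $R_t$ be the discounted return earned up to time $t$, and let $R=R_\infty$. For $\lambda\ne0$ define the vector $U_\pi(\lambda)$ by
$$U_\pi(\lambda)_i=-\operatorname{sgn}(\lambda)\,E_i^\pi e^{-\lambda R}.$$
A policy is *$\lambda$-optimal* if it maximizes every component of $U_\pi(\lambda)$ over all policies. It is *moment optimal* if, for every initial state, it lexicographically maximizes $(ER,-ER^2,ER^3,\dots)$ over all policies. For a differentiable vector function $U$ put
$$\theta_{ia}U(\lambda)=-\lambda r(i,a)U_i(\lambda)+\sum_jq(j\mid i,a)U_j(\lambda)-\alpha\lambda U_i'(\lambda).$$
This is Jaquette's criterion operator, written one component at a time.

Let $\bar Q$ be the matrix with zero diagonal and entries $\max_aq(j\mid i,a)$ for $j\ne i$, and let $\kappa$ be its spectral radius. Then $\kappa$ is at most $s-1$ times the largest entry of $\bar Q$. It is zero exactly when the graph of possible jumps is acyclic.

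Vectors carry the maximum norm and matrices the induced norm. The length of an interval $J$ is $|J|$.

## 3. Constructing the optimal utility.

The first lemma is a form of Jaquette's construction. The second is a verification argument like that of Ghosh and Saha (2014). We include the short proofs because we need both signs of $\lambda$ and all policies.

**LEMMA 3.1.** *There is a continuously differentiable function $U$ on $\lambda\ne0$, with $U(0\pm)=\mp\mathbf 1$, such that*
$$\max_{a\in A_i}\theta_{ia}U(\lambda)=0\qquad(i\in S,\ \lambda\neq0).\tag{3.1}$$
*There are also $\lambda_0>0$ and $f_+,f_-\in F$ such that $f_+$ attains the maxima on $(0,\lambda_0]$ and $f_-$ attains them on $[-\lambda_0,0)$.*

PROOF. Take $\lambda>0$. Start with $W_0=-\mathbf 1$ and $A_i^0=A_i$. For $n\ge1$ let $W_n$ solve
$$n\alpha W_n(i)=\max_{a\in A_i^{n-1}}\Big[-r(i,a)W_{n-1}(i)+\sum_jq(j\mid i,a)W_n(j)\Big],$$
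and let $A_i^n$ be the set of maximizers. This is an ordinary discounted optimality equation. It has a unique solution, and $\|W_n\|\le\max|r|\,\|W_{n-1}\|/(n\alpha)$. Hence $W(\lambda)=\sum_nW_n\lambda^n$ is entire.

The power series $\theta_{ia}W$ vanishes identically if $a\in\bigcap_nA_i^n$. Otherwise its first nonzero coefficient is negative. So $W$ solves (3.1) on some interval $(0,\lambda_0]$, and we may take any $f_+(i)\in\bigcap_nA_i^n$.

Beyond $\lambda_0$, (3.1) is an ordinary differential equation whose right side is globally Lipschitz in $U$, locally uniformly in $\lambda$. The solution therefore extends to all $\lambda>0$. For $\lambda<0$ repeat the argument in the variable $-\lambda$, with $W_0=\mathbf 1$ and with $-r$ in place of $r$. ∎

**LEMMA 3.2.** *For every policy $\pi$ and every $\lambda\ne0$,*
$$U_\pi(\lambda)_i=U_i(\lambda)+E_i^\pi\int_0^\infty e^{-\lambda R_t}\sum_a\pi_t(a\mid X_t)\,(\theta_{X_ta}U)(\lambda e^{-\alpha t})\,dt.\tag{3.2}$$
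*Thus $U_\pi(\lambda)\le U(\lambda)$. Equality holds if at each time $t$ the policy uses actions that attain the maxima in (3.1) at $\lambda e^{-\alpha t}$.*

PROOF. The process $e^{-\lambda R_t}U_{X_t}(\lambda e^{-\alpha t})$ is bounded and tends to $-\operatorname{sgn}(\lambda)e^{-\lambda R}$. By Dynkin's formula and the product rule, it differs from a martingale by the integral up to time $t$ of the integrand in (3.2). That integrand is nonpositive. Take expectations and let $t\to\infty$. ∎

It remains to count how often the maximizers in (3.1) must change.

## 4. Linear systems, weights and chains.

In this section and in Lemmas 5.1 and 5.2, the variable $t$ plays the role of $\alpha^{-1}\log|\lambda|$. A *slope* is a function $d(t)=d^0+d^1e^{\alpha t}$ with arbitrary real constants $d^0,d^1$. Its *exponential* is $\gamma(t)=\exp\int_0^td$. Monotonicity is always meant in the weak sense.

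The first lemma uses the integral equation of Levinson (1948).

**LEMMA 4.1.** *Let $J$ be a compact interval. Let $D$ be a diagonal matrix of slopes $d_i$ with exponentials $\gamma_i$, and let $B$ be a constant matrix with $\|B\|\,|J|\le\varepsilon\le\frac12$. Suppose that $w$ is positive and continuous on $J$ and that each $w/\gamma_i$ is monotone. For every $C^1$ vector $y$ with $\|y\|\le w$ there is a vector $z$ such that*
$$z'-(D+B)z=y'-Dy,\qquad\|z\|\le2w,\qquad\|z-y\|\le2\varepsilon w.$$

PROOF. Let $t_i$ be the left end of $J$ if $w/\gamma_i$ is nondecreasing, and the right end otherwise. Then
$$\Big|\gamma_i(t)\int_{t_i}^tw/\gamma_i\Big|\le|J|\,w(t).$$
The equations $z_i(t)=y_i(t)+\gamma_i(t)\int_{t_i}^t(Bz)_i/\gamma_i$ therefore define a contraction with modulus $\varepsilon$ in the norm $\sup_J\|z\|/w$. Its fixed point has the stated properties. ∎

The next lemma counts zeros for a linear system. Bounds that depend on the size of the coefficients are known for general polynomial systems; see Yakovenko (2004). We need one that does not depend on $D$. We use the following theorem of Pólya (1922). If the Wronskians of $y_1,\dots,y_l$ have no zeros on an interval for $l=1,\dots,\rho$, then a nontrivial linear combination of $y_1,\dots,y_\rho$ has at most $\rho-1$ zeros there.

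**LEMMA 4.2.** *Let $z'=(D+B)z$ on a compact interval $J$, where $D$ is an $n\times n$ diagonal matrix of slopes and $B$ is constant with $\|B\|\,|J|\le1$. Let $c$ be a row of polynomials in $e^{\alpha t}$ of degree at most $k$. Then $cz$ either vanishes identically or has at most $N(n,k)$ zeros in $J$.*

PROOF. Suppose that the analytic function $y=cz$ is not identically zero. We will cut $J$ at a number of points bounded in terms of $n$ and $k$, and show that $y$ has fewer than $n$ zeros inside each piece.

First cut $J$ so that on each piece no difference $d_i-d_j$ changes sign and $\|B\|$ times the length is at most $\varepsilon$. The small number $\varepsilon$ will depend only on $n$. Let $\mathbf 1_j$ be the $j$th unit vector. Lemma 4.1, applied to $\gamma_j\mathbf 1_j$ with $w=\gamma_j$, gives solutions $z^j$ of the system on each piece with
$$\|z^j/\gamma_j-\mathbf 1_j\|\le2\varepsilon.\tag{4.1}$$

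As in Shidlovskii's method, put $c_0=c$ and $c_{l+1}=c_l'+c_l(D+B)$. The $l$th derivative of $c\tilde z$ is then $c_l\tilde z$ for every solution $\tilde z$. For $L\subset\{1,\dots,n\}$ let $\Delta_L$ be the determinant with rows $c_0,\dots,c_{|L|-1}$ and columns $L$. It is a polynomial in $e^{\alpha t}$ of bounded degree. Let $\rho$ be the largest size of a set $L$ with $\Delta_L\not\equiv0$.

Cut again at the zeros of all the polynomials $\Delta_L$ and $\Delta_L\pm\Delta_{L'}$ that do not vanish identically. Inside each piece the ordering of the numbers $|\Delta_L|$ is constant. Moreover, at every interior point $c_0,\dots,c_{\rho-1}$ are independent and $c_0,\dots,c_\rho$ are dependent.

On such a piece choose $j_1,\dots,j_\rho$ in turn, taking $j_l$ to maximize $|\Delta_{L_l}|$, where $L_l=\{j_1,\dots,j_l\}$. We claim that
$$\Delta_{L_l}\ne0,\qquad|\Delta_L|\le l!\,|\Delta_{L_l}|\quad\text{whenever }|L|=l.\tag{4.2}$$
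To see this, carry out Gaussian elimination at a fixed point of the piece. Subtract from $c_{l-1}$ the combination of earlier rows that removes its entries in the columns $L_{l-1}$. The entry in any other column $j$ becomes $\pm\Delta_{L_{l-1}\cup\{j\}}/\Delta_{L_{l-1}}$, where $\Delta_\emptyset=1$. These entries are not all zero, and we divide the row by the largest, which is in column $j_l$. The new rows have entries of modulus at most one, and the minor of the first $l$ of them on $L_l$ is $\pm1$. All minors of the first $l$ rows have been multiplied by the same nonzero factor, so (4.2) follows.

Put $y_l=cz^{j_l}$. By the Cauchy–Binet formula, (4.1) and (4.2), the Wronskian of $y_1,\dots,y_l$ equals
$$\pm\gamma_{j_1}\cdots\gamma_{j_l}\,\Delta_{L_l}\,(1+O(\varepsilon)),$$
with a constant that depends only on $n$. For small $\varepsilon$ it has no zeros. The Wronskian of $y_1,\dots,y_\rho,y$ vanishes, because $c_0,\dots,c_\rho$ are dependent. Hence $y$ is a linear combination of $y_1,\dots,y_\rho$ with constant coefficients, and Pólya's theorem applies. ∎

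We now introduce some combinatorial language. From here on, *bounded* means bounded in terms of $m$ alone.

A *chain* is a finite sequence $t_0<\dots<t_K$. Its *blocks* are the intervals $[t_{k-1},t_k]$, its *span* is $[t_0,t_K]$, and its *inner span* is $[t_1,t_{K-1}]$. A *subchain* is a subsequence, so its blocks are unions of blocks of the chain.

We say that we *can thin* a chain so that a property holds if the following is true. For each $K$ there is a $K'$, depending only on $K$ and $m$, such that any chain with at least $K'$ blocks has a subchain with at least $K$ blocks that has the property. A bounded number of thinnings is again a thinning. Whatever holds throughout the span, or somewhere in every block, continues to do so after thinning.

We use four kinds of thinning.

* **(T1)** The first and last blocks can be dropped.
* **(T2)** A given set can be made either to meet every block or to miss the span. Indeed, either many blocks meet it, and we merge the others with these, or many consecutive blocks miss it.
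* **(T3)** A continuous function that vanishes identically or has a bounded number of zeros can be given *constant sign*. This means that it is positive throughout the span, negative throughout, or zero throughout. This follows from (T2).
* **(T4)** If the triples of points of the chain are colored with a bounded number of colors, all triples can be given the same color. This is the theorem of Ramsey (1930). Bukh and Matoušek (2014) use it in a similar way to extract rapidly growing sequences.

A *scale* is a finite set $\Gamma$ of positive continuous functions, any two of which have a monotone ratio. A *weight* for $\Gamma$ is a positive continuous function $w$ such that $w/\gamma$ is monotone for every $\gamma\in\Gamma$. The next lemma provides a weight above a given function that is least except near the ends.

**LEMMA 4.3.** *Let $\Gamma$ be a scale of bounded size on the span of a chain, and let $Y$ be positive and continuous there. We can thin the chain so that there is a weight $w\ge Y$ on the span with the following property. If $v$ is a weight on the span of a subchain and $v\ge Y$ there, then $v\ge w$ on the inner span of that subchain.*

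PROOF. List $\Gamma$ as $\gamma_1,\dots,\gamma_n$ with each $\gamma_{l+1}/\gamma_l$ nondecreasing. Color a triple $t<t'<t''$ by the set of indices $l$ for which
$$\max_{[t,t']}Y/\gamma_l\le\max_{[t',t'']}Y/\gamma_l.$$
After (T4), the block maxima of each $Y/\gamma_l$ form either a nondecreasing or a strictly decreasing sequence. Let $j$ be the largest index of the first kind, with $j=0$ if there is none. On the span put
$$P(t)=\gamma_j(t)\max_{\tau\le t}\frac{Y(\tau)}{\gamma_j(\tau)},\qquad\tilde P(t)=\gamma_{j+1}(t)\max_{\tau\ge t}\frac{Y(\tau)}{\gamma_{j+1}(\tau)},\qquad w=\max(P,\tilde P).$$
Here and below, anything involving $\gamma_0$ or $\gamma_{n+1}$ is omitted. When both terms are present,
$$w(t)=\max_\tau Y(\tau)\min\Big\{\frac{\gamma_j(t)}{\gamma_j(\tau)},\frac{\gamma_{j+1}(t)}{\gamma_{j+1}(\tau)}\Big\}.$$
In all cases $w/\gamma_j$ is nondecreasing and $w/\gamma_{j+1}$ is nonincreasing. Thus $w$ is a weight, and $w\ge Y$.

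We next show that any two consecutive blocks contain a point where $w=Y$. Let $\sigma$ maximize $Y/\gamma_j$ on the first of them. The block maxima are nondecreasing, so $P(\sigma)=Y(\sigma)$. Let $\tau$ maximize $Y/\gamma_{j+1}$ from $\sigma$ to the end of the span. Then $\tilde P(\tau)=Y(\tau)$, and $\tau$ lies in one of the two blocks because these block maxima decrease.

Since $\gamma_{j+1}/\gamma_j$ is nondecreasing, $\tau$ also maximizes $Y/\gamma_j$ on $[\sigma,\tau]$. Hence $P(\tau)=Y(\tau)$, and so $w(\tau)=Y(\tau)$. If $j=0$, take $\sigma$ to be the left end of the first block. If $j=n$, take $\tau=\sigma$. After merging the blocks in pairs, every block contains a point where $w=Y$.

Now let $v$ be as in the statement and let $t$ lie in the inner span of the subchain. The span of the subchain contains points $\tau\le t\le\tau'$ where $w=Y\le v$. If $v/\gamma_{j+1}$ is nondecreasing, then so is $v/w$, and $v(\tau)\ge w(\tau)$ gives $v(t)\ge w(t)$. If $v/\gamma_j$ is nonincreasing, argue in the same way from $\tau'$.

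In the remaining case $v/\gamma_j$ is nondecreasing and $v/\gamma_{j+1}$ is nonincreasing. The maximum that defines $P(t)$ is attained in $[\tau,t]$, where $Y/\gamma_j\le v(t)/\gamma_j(t)$. So $P(t)\le v(t)$. Similarly $\tilde P(t)\le v(t)$. ∎

The last lemma of this section turns an integral bound into a pointwise one.

**LEMMA 4.4.** *Let $d$ be a slope with exponential $\gamma$. Let $g\ge0$ be continuous and positive somewhere in every block of a chain. We can thin the chain so that one of the two equations $Y'-dY=\pm g$ has a positive solution $Y$ on the span with the following property. Suppose that on the span of a subchain $v$ is positive, $v/\gamma$ is monotone, and*
$$\int_t^{t'}\frac g\gamma\le\frac{v(t)}{\gamma(t)}+\frac{v(t')}{\gamma(t')}\qquad\text{for all }t<t'.\tag{4.3}$$
*Then $Y\le4v$ on the inner span of that subchain.*

PROOF. Color a triple $t<t'<t''$ according to whether $\int_t^{t'}g/\gamma\le\int_{t'}^{t''}g/\gamma$, and apply (T4).

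Suppose that the inequality always holds. Put $L(t)=\int_{t_0}^tg/\gamma$, so that $L(t_k)\ge2L(t_{k-1})$. Drop the first block and let $Y=\gamma L$.

Let $[\sigma,\tau]$ be the span of a subchain, and let $t$ lie in its inner span. Then $2L(\sigma)\le L(t)\le L(\tau)/2$. If $v/\gamma$ is nondecreasing, (4.3) gives
$$L(t)/2\le L(t)-L(\sigma)\le2v(t)/\gamma(t).$$
If it is nonincreasing, (4.3) gives
$$L(t)\le L(\tau)-L(t)\le2v(t)/\gamma(t).$$

If the inequality always fails, put $L(t)=\int_t^{t_K}g/\gamma$ and argue with the direction of $t$ reversed. ∎

## 5. Optimal policies switch at a bounded rate.

Let $x$ be a $C^1$ solution of
$$x_i'=\max_{a\in A_i}\,[\,d_{ia}(t)x_i+B_{ia}x\,]\qquad(i\in S).\tag{5.1}$$
The $d_{ia}$ are arbitrary slopes, with exponentials $\gamma_{ia}$. Each $B_{ia}$ is a constant real row whose entries have absolute values summing to at most $\nu$, where $\nu>0$. Define the continuous functions
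$$g_{ia}=x_i'-d_{ia}x_i-B_{ia}x\ge0.$$
Call an interval *settled* if there is an $f\in F$ such that $g_{if(i)}=0$ throughout the interval for every $i$.

The next lemma is the main step. Its proof is a form of policy improvement. To each $f$ we attach a positive weight $w_f$ that measures how far $f$ is from attaining the maxima. We then improve every $f$ so as to halve its weight, which is impossible in a finite set.

**LEMMA 5.1.** *There is a number $K(m)$ such that no chain whose span has length at most $1/(64\nu)$ has $K(m)$ or more blocks, all of them unsettled.*

PROOF. Put $\varepsilon=1/64$, and consider a chain with unsettled blocks whose span has length at most $\varepsilon/\nu$. We perform a bounded number of thinnings and reach a contradiction if at least three blocks remain. This proves the lemma.

*Step 1: linear approximations.* By (T3), give all differences of the slopes $d_{ia}$ constant sign. Then $\Gamma_1=\{\gamma_{ia}\}$ is a scale.

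By (T2), arrange that each $g_{ia}$ either vanishes on the span or is positive somewhere in every block. In the first case put $Y_{ia}=0$. In the second take $Y_{ia}$ from Lemma 4.4, with slope $d_{ia}$. For $f\in F$ let
$$Y_f=\max_iY_{if(i)}.$$
The span is unsettled, so $Y_f>0$. Let $v_f\ge Y_f$ be the weight that Lemma 4.3 provides for the scale $\Gamma_1$.

Let $D_f$ be the diagonal matrix of the slopes $d_{if(i)}$, and let $B_f$ be the matrix with rows $B_{if(i)}$. Apply Lemma 4.1 with the weight $v_f$ and with $y_i=\pm Y_{if(i)}$. Choose the signs so that $y_i'-d_{if(i)}y_i=g_{if(i)}$. Subtracting the resulting vector from $x$, we obtain $h^f$ with
$$(h^f)'=(D_f+B_f)h^f,\qquad\|x-h^f\|\le2v_f.\tag{5.2}$$

*Step 2: a larger scale.* For given $f$ and $i$, write $d_a=d_{ia}$ and $p_a=B_{ia}h^f$. Whenever $d_a<d_b$, define
$$\beta_{ab}=\frac{p_a-p_b}{d_b-d_a},\qquad u_{ab}=d_a\beta_{ab}+p_a-\beta_{ab}'.$$
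Thus $\beta_{ab}$ is the value of $z$ at which the lines $d_az+p_a$ and $d_bz+p_b$ cross. Consider the following functions, for all $f$, all $i$ and all actions concerned:

1. $p_a-p_c$;
2. $(d_a\beta_{ab}+p_a)-(d_c\beta_{ab}+p_c)$;
3. $u_{ab}$, and $u_{ab}'-d\,u_{ab}$ for every slope $d$ occurring in (5.1);
4. $u\tilde u'-u'\tilde u$, where $u$ and $\tilde u$ are any two of the functions $u_{ab}$, possibly belonging to different action vectors $f,\tilde f$ and to different states.

Their number is bounded. Multiply each by a product of boundedly many nonvanishing factors $d_b-d_a$ to clear its denominator. By (5.2) it then has the form treated in Lemma 4.2, with bounded degree. In cases 1 to 3 the solution is $h^f$. In case 4 it is $h^f\otimes h^{\tilde f}$, which satisfies the system with diagonal part $D_f\otimes I+I\otimes D_{\tilde f}$ and constant part $B_f\otimes I+I\otimes B_{\tilde f}$. The latter has norm at most $2\nu$.

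By Lemma 4.2 and (T3) we can give all these functions constant sign. Let $\Gamma_2$ consist of $\Gamma_1$ together with those functions $|u_{ab}|$ that are not identically zero. By items 3 and 4 it is a scale.

Let $w_f\ge Y_f$ be the weight that Lemma 4.3 provides for $\Gamma_2$. It is also a weight for $\Gamma_1$. By the minimality of $v_f$ we have $w_f\ge v_f$ after (T1), and so
$$\|x-h^f\|\le2w_f\qquad(f\in F).\tag{5.3}$$

*Step 3: improvement in one state.* Fix $f$ and $i$, and write $w=w_f$. We show that we can thin so that
$$Y_{ia}\le w/2\quad\text{on the span, for some }a\in A_i.\tag{5.4}$$

Let $H(t,z)=\max_a[d_a(t)z+p_a(t)]$, a convex function of the real variable $z$. By (5.3),
$$|B_{ia}x-p_a|\le2\nu w,\qquad|x_i'-H(t,x_i)|\le2\nu w.\tag{5.5}$$
Call an action $a$ *lower* if $w/\gamma_{ia}$ is nondecreasing, and *upper* otherwise. We keep this classification during the thinnings that follow. Slope differences have constant sign, so every lower slope is strictly smaller than every upper slope.

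Say that $a$ *leads* at $t$ if it attains the maximum $H(t,x_i(t))$. For $d_a<d_b$, let $Z_{ab}$ be the set of $t$ at which both $a$ and $b$ lead. Apply (T2) to all these sets. We will find an action $a$ and a $C^1$ function $\xi$ such that, after further thinning,
$$|\xi|\le4\varepsilon w,\qquad g_{ia}\le\xi'-d_a\xi+4\nu w\qquad\text{on the span.}\tag{5.6}$$

*Case 1: no $Z_{ab}$ meets the span.* For each distinct slope, the set of $t$ at which an action with that slope leads is closed. These sets are disjoint and cover the span, so one of them is the whole span. By item 1, a single action $a$ then leads throughout. Now (5.5) gives $g_{ia}\le4\nu w$, which is (5.6) with $\xi=0$.

*Case 2: some $Z_{ab}$ meets every block.* If possible, choose such a pair with $a$ lower and $b$ upper. Write $\beta=\beta_{ab}$, $u=u_{ab}$ and $\xi=x_i-\beta$. Then $\xi$ vanishes on $Z_{ab}$, and hence somewhere in every block.

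At a point of $Z_{ab}$, both $a$ and $b$ attain $H(t,\beta(t))$. By item 2 they do so at every point of the span. Therefore $\beta'=H(t,\beta)-u$, and (5.5) gives
$$\big|\xi'-[H(t,x_i)-H(t,\beta)]-u\big|\le2\nu w.\tag{5.7}$$

Either $u\equiv0$ or $|u|\in\Gamma_2$, so $|u|/w$ is monotone. By (T2) and (T1) we can arrange that $|u|\le2\nu w$ throughout, or that $|u|>2\nu w$ throughout. In the second event (5.7) shows that $\xi'$ has the constant nonzero sign of $u$ at every zero of $\xi$. Then $\xi$ has at most one zero, which is impossible with three blocks. Hence $|u|\le2\nu w$. Wherever $\xi\ne0$ we obtain
$$|\xi'-\delta\xi|\le4\nu w,\qquad\text{where }\delta=\frac{H(t,x_i)-H(t,\beta)}{x_i-\beta}.$$

We now locate $\delta$. Suppose first that $a$ is lower and $b$ is upper. By convexity, $\delta\le d_a$ where $\xi<0$, and $\delta\ge d_b$ where $\xi>0$.

Suppose instead that no such pair could be chosen. Then a lower and an upper action never lead together on the span. By connectedness, all actions that lead anywhere on the span are of the same kind as $a$. By convexity, $\delta$ lies between $d_a$ and the slope of a leading action. So $\delta$ is everywhere at most the largest lower slope, or everywhere at least the smallest upper slope.

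Let $\sigma<\tau$ be zeros of $\xi$ with no zero between them. In both situations one of the following holds on all of $(\sigma,\tau)$: either $\delta\le d_c$ for a fixed lower action $c$, or $\delta\ge d_c$ for a fixed upper action $c$. In the first event $|\xi|'\le d_c|\xi|+4\nu w$, and so
$$|\xi(t)|\le4\nu\gamma_{ic}(t)\int_\sigma^tw/\gamma_{ic}\le4\varepsilon w(t).$$
In the second event $|\xi|'\ge d_c|\xi|-4\nu w$, and so
$$|\xi(t)|\le4\nu\gamma_{ic}(t)\int_t^\tau w/\gamma_{ic}\le4\varepsilon w(t).$$
The first and last blocks contain zeros of $\xi$. Hence $|\xi|\le4\varepsilon w$ on the span after (T1). Finally,
$$g_{ia}=\xi'-d_a\xi-u+(p_a-B_{ia}x)\le\xi'-d_a\xi+4\nu w.$$
This establishes (5.6) in Case 2.

In either case, divide the second inequality of (5.6) by $\gamma_{ia}$ and integrate. Since $w/\gamma_{ia}$ is monotone,
$$\int_t^{t'}\frac{g_{ia}}{\gamma_{ia}}\le8\varepsilon\Big[\frac{w(t)}{\gamma_{ia}(t)}+\frac{w(t')}{\gamma_{ia}(t')}\Big]\qquad(t<t').$$
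Lemma 4.4 and (T1) give $Y_{ia}\le32\varepsilon w=w/2$. The same bound is trivial if $Y_{ia}=0$. This proves (5.4).

*Step 4: the contradiction.* Carry out Step 3 for every $f$ and every $i$. For each $f$ we obtain an $f^*\in F$ with $Y_{f^*}\le w_f/2$ on the span. The function $w_f/2$ is a weight for $\Gamma_2$, so the minimality of $w_{f^*}$ gives
$$w_{f^*}\le w_f/2\quad\text{on the inner span.}$$
Take a point $t$ of the inner span and choose $f$ to minimize the positive number $w_f(t)$. The last inequality is then false at $t$. ∎

**LEMMA 5.2.** *Let $x$ solve (5.1) on $[t_0,\infty)$. Define*
$$t_{k+1}=\sup\{t:[t_k,t]\text{ is settled}\},$$
*stopping if the value is infinite. The sequence is strictly increasing, and the intervals between its successive terms are settled. Any interval of length $T$ contains at most $C(m)(1+\nu T)$ of its terms, where $C(m)=128K(m)$.*

PROOF. Suppose that $[t,t']$ were unsettled for every $t'>t$. By continuity and the finiteness of $F$, each such interval would contain an unsettled interval $[t'',t']$ with $t''>t$. Repeating this with $t''$ in place of $t'$ gives chains with arbitrarily many unsettled blocks, arbitrarily close to $t$. That contradicts Lemma 5.1, so $t_{k+1}>t_k$.

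Continuity and the finiteness of $F$ also show that the interval from $t_k$ to $t_{k+1}$ is settled. By definition $[t_k,t_{k+2}]$ is not. By Lemma 5.1, an interval of length $1/(64\nu)$ therefore contains at most $2K(m)$ terms. An interval of length $T$ contains at most $2K(m)(1+64\nu T)$. ∎

We can now state the main result.

**THEOREM 1.** *For every $m$ there is a constant $C(m)$ with the following property. For any model of Section 2 with $m$ state–action pairs, there are a number $\lambda_0>0$ and a map $\Phi$ from the nonzero reals to $F$ such that the Markov policies*
$$\pi_\lambda(t)=\Phi(\lambda e^{-\alpha t})$$
*satisfy the following for every $\lambda\ne0$.*

(a) *The policy $\pi_\lambda$ is $\lambda$-optimal among all history dependent policies.*

(b) *It switches at most $C(m)(1+\kappa T)$ times in any time interval of length $T$.*

(c) *The map $\Phi$ is constant on $(0,\lambda_0]$ and on $[-\lambda_0,0)$. Its value on $(0,\lambda_0]$ defines a stationary policy that is moment optimal among all history dependent policies.*

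*In particular, the total number of switches of $\pi_\lambda$ is at most*
$$C(m)\Big(1+\frac\kappa\alpha\log^+\frac{|\lambda|}{\lambda_0}\Big).$$
*If the graph of possible jumps is acyclic, it is at most $C(m)$.*

PROOF. Take $U$, $\lambda_0$ and $f_\pm$ from Lemma 3.1, and consider $\lambda>0$. Choose any $\nu>\kappa$, and put
$$\psi=\sum_{n\ge0}(\bar Q/\nu)^n\mathbf 1.$$
This vector is positive, and $\bar Q\psi\le\nu\psi$. By (3.1), the functions $x_i(t)=U_i(e^{\alpha t})/\psi_i$ solve (5.1) with
$$d_{ia}(t)=q(i\mid i,a)-r(i,a)e^{\alpha t},\qquad B_{ia}x=\sum_{j\ne i}q(j\mid i,a)\frac{\psi_j}{\psi_i}x_j.$$
The entries of each row $B_{ia}$ are nonnegative and sum to at most $\nu$. Also
$$g_{ia}(t)=-\theta_{ia}U(e^{\alpha t})/\psi_i,$$
so whether an interval is settled does not depend on $\nu$.

Apply Lemma 5.2 with $t_0=\alpha^{-1}\log\lambda_0$ and let $\nu\downarrow\kappa$. At most $C(m)(1+\kappa T)$ of the points $t_k$ lie in any interval of length $T$.

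Let $\Phi=f_+$ on $(0,\lambda_0]$. For $e^{\alpha t_k}<\lambda\le e^{\alpha t_{k+1}}$, let $\Phi(\lambda)$ be a fixed action vector that settles the interval from $t_k$ to $t_{k+1}$. Treat $\lambda<0$ in the same way, using $U(-e^{\alpha t})$ and $f_-$. This changes only the sign of $r$ in the slopes.

The vector $\Phi(\lambda)$ attains the maxima in (3.1) for every $\lambda\ne0$, so Lemma 3.2 gives (a). The policy $\pi_\lambda$ can switch only at the times $\alpha^{-1}\log|\lambda|-t_k$. This gives (b) and the bounds on the total.

For (c), fix an initial state $i$ and a policy $\pi$. By (a), the function
$$E_i^\pi e^{-\lambda R}-E_i^{f_+^\infty}e^{-\lambda R}$$
is nonnegative on $(0,\lambda_0]$. It is entire because $R$ is bounded. Its first nonzero Taylor coefficient, if there is one, is therefore positive. The $n$th coefficient is $1/n!$ times the excess of the $n$th signed moment of $f_+^\infty$ over that of $\pi$. Hence $f_+^\infty$ is moment optimal. ∎

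Between consecutive breakpoints of $\Phi$, the function $U$ solves a linear differential equation. Thus for $\lambda>0$ the optimal utility is obtained from that of the moment optimal policy through finitely many linear initial value problems, and Theorem 1 bounds their number.

The theorem also holds, with the same constant, for zero-sum games in which each state is controlled by one of two players. Replace the maxima by minima at the opponent's states. The proof of Lemma 3.1 goes through, with the first nonzero coefficients positive at those states, and (3.2) shows that actions attaining the extrema form a saddle point. Changing the sign of $x_i$ at the opponent's states restores the form (5.1), since the rows $B_{ia}$ may have entries of either sign.

## 6. Models that need many switches.

We finish by showing that the dependence on $\kappa T$ has the right order and that $C(m)$ cannot be small.

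**THEOREM 2.** (a) *For every $k>0$ there is a model with $m=8$, $\alpha=1$ and $\kappa=k$ in which every $\lambda$-optimal Markov policy switches at least $(\kappa/\pi)\log\lambda-O(1)$ times as $\lambda\to\infty$.*

(b) *For every $n\ge0$ there are an acyclic model with $m=3n+6$ and a $\lambda>0$ for which every $\lambda$-optimal Markov policy switches at least $2^n$ times. Hence $C(3n+6)\ge2^n$.*

PROOF. Take $\alpha=1$ and $\lambda>0$, and write $V=-U$. Only absorbing states will earn rewards. An absorbing state with reward rate $r$ has $V(\lambda)=e^{-r\lambda}$.

Each model will have a *test state* with two actions. They cause a jump at rate one to a state $P$ or to a state $N$, respectively. Started in the test state, the process is still there at time $t$ with probability $e^{-t}$. By (3.2), a $\lambda$-optimal Markov policy must therefore choose, for almost every $t$, a destination with the smaller value of $V(\lambda e^{-t})$. So it switches at least as often as $V_P-V_N$ changes sign on $(0,\lambda)$.

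(a) Let states $1,2,3,4$ form a cycle, each jumping to the next at rate $k$. In addition, state 1 jumps at rate one to an absorbing state with reward rate 1. States 2, 3 and 4 each jump at rate one to an absorbing state with reward rate 2. Add a test state with $P=1$ and $N=3$. Then $m=8$ and $\kappa=k$.

Put
$$\zeta=(V_1-V_3)+\sqrt{-1}\,(V_2-V_4),\qquad\omega=k+1+\sqrt{-1}\,k.$$
Equation (3.1) gives $\lambda\zeta'=-\omega\zeta+e^{-\lambda}-e^{-2\lambda}$. Since $\zeta$ is bounded near zero,
$$\lambda^\omega\zeta(\lambda)=\int_0^\lambda\tau^{\omega-1}(e^{-\tau}-e^{-2\tau})\,d\tau\ \longrightarrow\ \Gamma(\omega)(1-2^{-\omega})\ne0,$$
where $\Gamma$ is now the gamma function. Consequently
$$\lambda^{k+1}(V_1-V_3)=c\cos(k\log\lambda-\phi)+o(1)$$
for some $c>0$ and some $\phi$. This proves (a).

(b) We use the familiar doubling of sign changes by an absolute value. Suppose that we add to a model a new state whose actions all jump at total rate $L$ to old states, with distributions $\mu_a$. The values of the old states are unchanged. By (3.1), the value of the new state is
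$$\int_0^\infty Le^{-Lt}G(\lambda e^{-t})\,dt,\qquad G=\min_a\sum_j\mu_a(j)V_j.$$
It tends to $G(\lambda)$ as $L\to\infty$.

Start with three absorbing states with reward rates 0, 1 and 3. Let $N$ be the second, and let a new state $P$ jump to the first and third with equal probabilities. The function $(1+e^{-3\lambda})/2-e^{-\lambda}$ is negative for small $\lambda$ and positive for large $\lambda$. So for large $L$ the difference $V_P-V_N$ changes sign.

Suppose now that $y=V_P-V_N$ takes alternating signs at $M+1$ positive points. Choose a zero of $y$ between each consecutive pair. Add two states $P'$ and $N'$, where $\eta>0$ is small.

* State $P'$ has two actions. With probability $1-\eta$ it jumps to whichever of $P$ and $N$ is chosen. With probability $\eta$ it jumps to the absorbing state with reward rate 0.
* State $N'$ has one action. It jumps to each of $P$ and $N$ with probability $(1-\eta)/2$, and with probability $\eta$ to the absorbing state with reward rate 1.

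As $L\to\infty$,
$$V_{P'}-V_{N'}\longrightarrow-\tfrac12(1-\eta)|y|+\eta(1-e^{-\lambda}).$$
The limit is positive at the $M$ zeros, and for small $\eta$ it is negative at the $M+1$ points. For large $L$ we have therefore obtained $2M$ sign changes by adding three state–action pairs.

Do this $n$ times, add a test state, and take $\lambda$ beyond all the points used. The model is acyclic and has $3n+6$ pairs. ∎

Our value of $C(m)$ comes from repeated use of Ramsey's theorem and is far larger than the lower bound in (b). We have not determined its true order of growth.

## REFERENCES

[1] BÄUERLE, N., PITERA, M. and STETTNER, Ł. (2026). Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control. arXiv:2601.06998.

[2] BUKH, B. and MATOUŠEK, J. (2014). Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Math. J.* **163** 2243–2270.

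[3] GHOSH, M. K. and SAHA, S. (2014). Risk-sensitive control of continuous time Markov chains. *Stochastics* **86** 655–675.

[4] GUO, X. and LIAO, Z.-W. (2019). Risk-sensitive discounted continuous-time Markov decision processes with unbounded rates. *SIAM J. Control Optim.* **57** 3857–3883.

[5] JAQUETTE, S. C. (1975). Markov decision processes with a new optimality criterion: continuous time. *Ann. Statist.* **3** 547–553.

[6] JAQUETTE, S. C. (1976). A utility criterion for Markov decision processes. *Management Sci.* **23** 43–49.

[7] KITAEV, M. YU. and RYKOV, V. V. (1995). *Controlled Queueing Systems.* CRC Press, Boca Raton.

[8] LEVINSON, N. (1948). The asymptotic nature of solutions of linear systems of differential equations. *Duke Math. J.* **15** 111–126.

[9] MARTHE, A., BOUNAN, S., GARIVIER, A. and VERNADE, C. (2025). Efficient risk-sensitive planning via entropic risk measures. arXiv:2502.20423.

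[10] MILLER, B. L. (1968). Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM J. Control* **6** 266–280.

[11] PÓLYA, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.* **24** 312–324.

[12] RABE, M. N. and SCHEWE, S. (2011). Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. *Acta Inform.* **48** 291–315.

[13] RAMSEY, F. P. (1930). On a problem of formal logic. *Proc. London Math. Soc.* **30** 264–286.

[14] SHEN, J. (2014). Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. *SIAM J. Optim.* **24** 2023–2056.

[15] SUSSMANN, H. J. (1982). Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *J. Differential Equations* **43** 399–418.

[16] YAKOVENKO, S. (2004). Oscillation of linear ordinary differential equations: on a theorem by A. Grigoriev. arXiv:math/0409198.

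[17] ZHANG, Y. (2017). Continuous-time Markov decision processes with exponential utility. *SIAM J. Control Optim.* **55** 2636–2660.
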